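\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cj}{\mathcal{C}_{\mathit{jump}}}
\newcommand{\F}{\mathrm{Fr}}
\newcommand{\edges}{\mathit{edges}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\key}{\mathit{key}}
\newcommand{\spn}{\mathit{span}}
\newcommand{\jw}{\mathit{jw}}
\newcommand{\hw}{\mathit{hw}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\fhw}{\mathit{fhw}}
\newcommand{\grhw}{\textit{gr-hw}}

\title{Jump Strategies and an Island of Tractability beyond Tree Projections\\ for Conjunctive Queries and Constraint Satisfaction Problems}
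\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree projection of a conjunctive query with respect to a set of views allows the query to be evaluated in polynomial time, but deciding whether one exists is NP-complete. Islands of tractability, that is, classes on which both recognition and evaluation are polynomial, have therefore been sought among the instances that have a tree projection. The greedy tree projections of Greco and Scarcello define one such island.

We exhibit an island that properly contains \emph{all} instances having a tree projection. It is defined by a non-monotone hypergraph game whose winner can be found in polynomial time. As usual in this framework, the views are given explicitly, and each is assumed to contain the corresponding projection of the answers. A winning strategy then finds an answer, if there is one, in time quasi-linear in the size of the largest relation and polynomial in the query size and the number of views. The answers can also be listed with polynomial delay. No decomposition is computed, and none need exist: the island contains instances with $n$ variables that have no tree projection even if the views may be joined $\Omega(\log n)$ at a time.

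For queries without given views we obtain a new measure, the jump width. For fixed $k$, jump width at most $k$ is recognizable in polynomial time and permits evaluation with exponent $k$ on every database. Jump width never exceeds generalized hypertree width, and on an infinite family of queries it is at most three quarters of the fractional hypertree width.
\end{abstract}

\noindent\textbf{Keywords:} Structural Decomposition Methods, Hypergraph Games, Conjunctive Queries, Constraint Satisfaction, Tree Projections

\section{Introduction}

This paper is about classes of conjunctive queries that are easy both to recognize and to evaluate. We use database terminology. Reading atoms as constraints with explicitly listed tuples, and answers as solutions, turns every result into one about constraint satisfaction problems.

\subsection{Conjunctive Queries and Tree Projections}

Query evaluation is NP-hard, but it is polynomial for queries whose hypergraph is acyclic~\cite{Yan81}. Structural decomposition methods reduce other queries to this case, and tree projections~\cite{GS84} describe these reductions uniformly. A query $Q$ comes with a set $\V$ of \emph{views}, which are additional relations over its variables. They may be joins of a few atoms, results of earlier computations, or anything else, provided that they exclude no answer of $Q$. A database with this property is called \emph{legal}. A tree projection is an acyclic hypergraph that covers the atoms of $Q$ and is itself covered by the views. We write $\C_{tp}$ for the class of pairs $(Q,\V)$ that have one.

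\begin{example}\label{ex:intro}
Let
\[
Q_0:\quad r_1(A,B)\wedge r_2(B,C)\wedge r_3(C,D)\wedge r_4(D,E)\wedge r_5(E,A),
\]
and let $\V_0$ consist of four views, over the sets $ABC$, $ACE$, $BDE$ and $BCD$. This pair has no tree projection (Example~\ref{ex:notp}). Nevertheless, we shall evaluate $Q_0$ on every legal database with three joins, none of which produces more tuples than the largest view.\hfill$\lhd$
\end{example}

\subsection{Islands of Tractability}

Following Greco and Scarcello~\cite{GSgreedy}, an \emph{island of tractability} is a class of pairs $(Q,\V)$ such that membership is decidable in polynomial time and, for its members, $Q$ can be evaluated in polynomial time on every legal database. Recognizing $\C_{tp}$ is NP-complete~\cite{GMS09}, so this class is not an island unless $\mathrm{P}=\mathrm{NP}$.

The main result of~\cite{GSgreedy} is that a subclass $\C_{gtp}\subseteq\C_{tp}$, defined by greedy strategies in the Robber and Captain game, is an island. It yields the greedy hypertree width $\grhw$, which lies between the generalized hypertree width $\ghw$ and the hypertree width $\hw$. Later work includes the hierarchy of soft hypertree widths~\cite{Soft}, which lies in the same interval, and exact algorithms for $\ghw$ under restrictions on the intersections of hyperedges~\cite{GLPR21}. All these methods construct a tree projection. Unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time method of this kind must miss part of $\C_{tp}$.

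The hardness of $\C_{tp}$ does not extend to its superclasses, and we find an island among them. Our results are as follows.

\begin{itemize}
\item[$\blacktriangleright$] We consider the \emph{jump game}, which transfers the jump-searching of Seymour and Thomas~\cite{ST93} to pairs of hypergraphs. The class $\Cj$ of pairs on which the Marshal wins this game is recognizable in polynomial time (Theorem~\ref{thm:recognize}).

\item[$\blacktriangleright$] We show that, on legal databases, a winning strategy evaluates the query without ever building a table with more tuples than the largest view (Theorem~\ref{thm:evaluate}). This leads to our main result (Corollary~\ref{cor:island} and Theorem~\ref{thm:contain}):
\[
\C_{gtp}\ \subseteq\ \C_{tp}\ \subsetneq\ \Cj,
\qquad\text{and $\Cj$ is an island of tractability.}
\]
The island also contains every pair on which the Marshal wins the ordinary non-monotone Robber and Marshal game. That game was set aside in~\cite[Section~4.2]{GSgreedy}, because its strategies need not give a tree projection.

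\item[$\blacktriangleright$] We prove that joining a bounded number of views does not close the gap between $\C_{tp}$ and $\Cj$. There are pairs in $\Cj$ with $n$ variables, for arbitrarily large $n$, such that every tree decomposition has a bag that takes $\Omega(\log n)$ views to cover, even fractionally (Theorem~\ref{thm:gap}).

\item[$\blacktriangleright$] We define the \emph{jump width} $\jw$, which satisfies $\jw\le\ghw$. For fixed $k$, the condition $\jw(Q)\le k$ is decidable in polynomial time. It permits evaluation in time $\mathrm{poly}(Q)\cdot r^k\log r$ on any database whose relations have at most $r$ tuples. For every $t\geq 1$, some query has jump width at most $3t$ and fractional hypertree width at least $4t$ (Theorems~\ref{thm:width} and~\ref{thm:fhw}).
\end{itemize}

The difficulty with a non-monotone strategy is that it reopens parts of the query that have already been processed, and so needs the values of variables that have been projected away. We keep these values, but only one choice of them for each tuple. If the choice is always the least available one, then the least answer of the whole query survives every step. Preserving this single answer is enough.

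\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:game} analyzes the game. Section~\ref{sec:island} gives the evaluation algorithm and compares $\Cj$ with $\C_{tp}$. Section~\ref{sec:apps} treats jump width. Sections~\ref{sec:practice}--\ref{sec:conclusion} contain practical remarks, related work, and questions.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Hypergraphs and Components.}
A hypergraph $\HG$ has a finite non-empty set of nodes, each lying in some member of its set $\edges(\HG)$ of hyperedges. Its \emph{Gaifman graph} joins two nodes when they share a hyperedge. The hypergraph $\HG^k$ has as hyperedges the unions of between one and $k$ hyperedges of $\HG$.

In a pair $(\HG_1,\HG_2)$, both hypergraphs have the same node set $N$, and connectivity always refers to the Gaifman graph of $\HG_1$. The \emph{frontier} $\F(D)$ of a set $D\subseteq N$ is the union of the hyperedges of $\HG_1$ that meet $D$, and its \emph{border} is $\partial D=\F(D)\setminus D$. For $h\subseteq N$, an \emph{$[h]$-component} is the node set of a connected component of the graph left after deleting $h$. Every $[h]$-component $C$ satisfies $\partial C\subseteq h$.

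\medskip\noindent\textbf{Tree Decompositions and Tree Projections.}
A \emph{tree decomposition} $\langle T,\chi\rangle$ of $\HG$ assigns a set $\chi(p)$ of nodes, called a bag, to each vertex $p$ of a tree $T$. Every hyperedge must lie in a bag, and the vertices whose bags contain a given node must form a subtree. We use the following standard facts.
\begin{itemize}
\item The vertices whose bags meet a given connected set form a subtree.
\item Pairwise intersecting subtrees have a common vertex (the Helly property). In particular, each clique of the Gaifman graph lies in a bag.
\item The intersection graph of a family of subtrees is chordal.
\end{itemize}

A hypergraph is acyclic if its hyperedges are the bags of a tree decomposition. Thus $(\HG_1,\HG_2)$ has a \emph{tree projection} exactly when $\HG_1$ has a tree decomposition each of whose bags is contained in a hyperedge of $\HG_2$.

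\begin{example}\label{ex:notp}
Let $\mathcal B=\{ABE,ADE,CDE\}$. Every chordal graph containing the cycle $ABCDE$ has a triangle in $\mathcal B$. Indeed, in a chordal graph each edge of a cycle forms a triangle with a third node of that cycle. For the edge $DE$, this triangle is $ADE$, $CDE$ or $BDE$. In the last case $BE$ is an edge, so $ABE$ is a triangle.

Hence every tree decomposition for $Q_0$ has a bag containing a member of $\mathcal B$. No view of $\V_0$ contains such a triple, so there is no tree projection.\hfill$\lhd$
\end{example}

\noindent\textbf{Widths.}
The \emph{generalized hypertree width} $\ghw(\HG)$ is the least $k$ such that $(\HG,\HG^k)$ has a tree projection. For the hypertree width~\cite{GLS02} and its greedy variant, we have $\ghw\le\grhw\le\hw$~\cite{GSgreedy}. A \emph{fractional cover} of a set $X$ gives non-negative weights to the hyperedges so that each node of $X$ receives total weight at least one. The \emph{fractional hypertree width} $\fhw(\HG)$ is the least $k$ such that, in some tree decomposition, every bag has a fractional cover of total weight at most $k$~\cite{GM14}. Clearly $\fhw\le\ghw$.

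\medskip\noindent\textbf{Conjunctive Queries and Views.}
A query $Q$ is a conjunction of atoms. A database provides, for each atom $a$, the set $\rel(a)$ of assignments to its variables $\vars(a)$ that satisfy it. The restriction of an assignment $\theta$ to a set $X$ is written $\theta[X]$. An \emph{answer} is an assignment to all variables that satisfies all atoms. To \emph{evaluate} $Q$ is to find an answer or to report that there is none. Output variables are treated in Corollary~\ref{cor:enum}.

The views $\V$ are further atoms over the variables of $Q$, and each variable occurs in some view. The variable sets of the atoms and of the views form the hypergraphs $\HG_Q$ and $\HG_\V$. We keep one view for each hyperedge $h$ of $\HG_\V$ and write $\rel(h)$ for its relation, which is part of the database. The database is \emph{legal} if
\[
\theta[h]\in\rel(h)\qquad\text{for every answer $\theta$ and every view $h$.}
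\]
This is the standing assumption of the tree projection framework~\cite{GSgreedy,GSlocal,GGS18}. A view may contain any number of tuples that belong to no answer.

Throughout, $n$ is the number of variables, $m$ is the number of views, and $\|Q\|\geq n$ is the length of the query. The number $r\ge2$ is an upper bound on the number of tuples in each relation of the database. Values are linearly ordered, and comparisons and additions take unit time.

\section{Jump Strategies in Robber and Marshal Games}\label{sec:game}

We first describe the game, and then put its winning strategies in a form that can be run on a database.

\subsection{The Jump Game}

\begin{definition}
The \emph{jump game} on $(\HG_1,\HG_2)$ is played by a Marshal and a Robber. The Marshal opens with some $h\in\edges(\HG_2)$, and the Robber replies with an $[h]$-component $C$. This gives the \emph{configuration} $(h,C)$. In a configuration $(h,C)$, the Marshal chooses any $g\in\edges(\HG_2)$, and the Robber replies with a $[g]$-component $C'$ such that
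\[
C'\cap\F(C)\neq\emptyset .
\]
The play continues from $(g,C')$. The Robber is captured when he has no reply, and the Marshal \emph{wins} if she can force a capture. We let $\Cj$ be the class of pairs $(Q,\V)$ such that she wins on $(\HG_Q,\HG_\V)$.
\end{definition}

The ordinary Robber and Marshal game~\cite{GLS03,Adler08} differs only in the Robber's replies: there, $C'$ is allowed whenever $C\cup C'$ lies within one $[h\cap g]$-component. Neither game requires the Robber's space to shrink.

\begin{fact}\label{fact:marshal}
If the Marshal wins the ordinary game, monotonically or not, then she wins the jump game.
\end{fact}
\begin{proof}
If $C'$ meets $\F(C)$, then $C\cup C'$ is connected and avoids $h\cap g$. So every reply in the jump game is also a reply in the ordinary game.
\end{proof}

\begin{example}\label{ex:game}
On the pair of Example~\ref{ex:intro}, the Marshal opens with $BDE$. If the Robber chooses $\{C\}$, she captures him with $BCD$. If he chooses $\{A\}$, whose frontier is $ABE$, she moves to $ACE$. His only reply is $\{B\}$, and then $ABC$ captures him. Thus $(Q_0,\V_0)\in\Cj$.

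In the ordinary game the Robber escapes. He stands on $D$ against $ABC$ and $ACE$, and on $A$ against $BDE$ and $BCD$. A view of the first kind meets one of the second kind in $B$, $C$, $BC$ or $E$, and none of these sets separates $A$ from $D$. So the converse of Fact~\ref{fact:marshal} fails.\hfill$\lhd$
\end{example}

\subsection{Extension Plans}

We attach to each hyperedge $h$ of $\HG_2$ a growing set $K(h)$ of nodes. Later, $K(h)$ will be the set of columns of a table.

\begin{definition}
Initially $K(h)=h$ for all $h\in\edges(\HG_2)$. A \emph{step} is a triple $(h,C,g)$, where $h,g\in\edges(\HG_2)$ and $C$ is an $[h]$-component. It is \emph{enabled} if
\[
C\cap K(h)=\emptyset\qquad\text{and}\qquad \F(C)\subseteq K(g),
\]
and executing it replaces $K(h)$ by $K(h)\cup C$. A \emph{plan} is a sequence of steps, each enabled after its predecessors have been executed. A plan is \emph{maximal} if no step is enabled at its end, and \emph{complete} if at its end $K(h)=N$ for some $h$.
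\end{definition}

At all times, $K(h)$ is the union of $h$ and some $[h]$-components. If $\HG_2$ has $m$ hyperedges and $n$ nodes, a plan has at most $mn$ steps.

\begin{example}\label{ex:plan}
The strategy of Example~\ref{ex:game}, read backwards, is the complete plan
\[
(ACE,\{B\},ABC),\qquad (BDE,\{A\},ACE),\qquad (BDE,\{C\},BCD).
\]
The second step is enabled because the first has added $B$ to $K(ACE)$.\hfill$\lhd$
\end{example}

\begin{lemma}\label{lem:plans}
The following are equivalent: (1) the Marshal wins the jump game; (2) every maximal plan is complete; (3) some plan is complete.
\end{lemma}
\begin{proof}
$(1)\Rightarrow(2)$. Let $K$ be the result of a maximal plan that is not complete. We show that the Robber can always remain in a configuration $(h,C)$ with $C\cap K(h)=\emptyset$. He can start in one, since $K(h)\ne N$ for all $h$. Suppose that the Marshal moves from such a configuration to $g$. The step $(h,C,g)$ is not enabled, so some node lies in $\F(C)\setminus K(g)$. The $[g]$-component of that node is a valid reply and is disjoint from $K(g)$.

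$(2)\Rightarrow(3)$. Maximal plans exist, because plans have bounded length.

$(3)\Rightarrow(1)$. Fix a complete plan. The Marshal opens with an $h$ for which finally $K(h)=N$. Whichever component $C$ the Robber chooses, the plan contains a step $(h,C,g)$, and she moves to $g$. Any reply $C'$ meets $\F(C)$, which was contained in $K(g)$ just before this step. Hence $C'$ was added to $K(g)$ by an earlier step $(g,C',g')$, and she continues with $g'$. The position in the plan decreases in every round, so the Robber is eventually captured.
\end{proof}

\begin{theorem}\label{thm:recognize}
Membership in $\Cj$ can be decided, and a complete plan can be computed for each member, in time $O(m^2n^2+n\|Q\|)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:plans}, it suffices to compute one maximal plan. Build the Gaifman graph in time $O(n\|Q\|)$, and all components and their frontiers in time $O(mn^2)$. For each of the at most $m^2n$ steps $(h,C,g)$, maintain the counter $|\F(C)\setminus K(g)|$. A step enters a queue when its counter is first zero. On leaving the queue, it is executed if $C$ is still disjoint from $K(h)$.

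Initializing the counters takes time $O(m^2n^2)$. There are at most $mn$ insertions of a node into a set $K(g)$, and each affects at most $mn$ counters. When the queue is empty, the plan is maximal.
\end{proof}

The next lemma is our tool for showing that the Marshal wins. Fix a maximal plan with result $K$, and call a set \emph{reached} if it is contained in some $K(h)$. Hyperedges of $\HG_2$ are reached, and so are subsets of reached sets. By Lemma~\ref{lem:plans}, the Marshal wins if and only if $N$ is reached.

\begin{lemma}\label{lem:closure}
Let $X,D\subseteq N$. If $X$ and $\F(D)$ are reached and $\partial D\subseteq X$, then $X\cup D$ is reached.
\end{lemma}
\begin{proof}
Let $X\subseteq K(h)$ and $\F(D)\subseteq K(g)$, and suppose that a node of $D$ lies outside $K(h)$. Its $[h]$-component $C$ is disjoint from $K(h)$, and hence from $\partial D$. Since $C$ is connected, meets $D$ and avoids $\partial D$, we have $C\subseteq D$. Then $\F(C)\subseteq K(g)$, so the step $(h,C,g)$ is enabled. This contradicts maximality.
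\end{proof}

\section{Larger Islands of Tractability}\label{sec:island}

We now show that a complete plan is enough to evaluate a query. Afterwards we compare the resulting island with $\C_{tp}$.

\subsection{Least Answers and Extended Views}

Additive costs require no extra work, so we include them. Each atom $a$ may assign an integer cost to each tuple of $\rel(a)$. For an assignment $\sigma$ satisfying $a$, write $c_a(\sigma)$ for the cost of $\sigma[\vars(a)]$. For plain evaluation, let all costs be zero.

Fix an order of the variables. Assignments to the same set of variables are compared lexicographically according to this order. For $C\subseteq N$, let $Q_C$ be the set of atoms having a variable in $C$. A \emph{$C$-witness} is an assignment $\sigma$ to $\F(C)$ that satisfies all atoms of $Q_C$. Its \emph{key} is
\[
\key_C(\sigma)=\Bigl(\,\sum_{a\in Q_C}c_a(\sigma),\ \sigma[C]\Bigr).
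\]
Keys are compared by their first entries, and by their second entries in case of a tie. In the same way, answers are ordered first by total cost and then lexicographically. If $Q$ has answers, there is a unique \emph{least answer} $\theta^*$.

\begin{lemma}\label{lem:exchange}
Let $C\subseteq N$. Among all $C$-witnesses that agree with $\theta^*$ on $\partial C$, the assignment $\theta^*[\F(C)]$ is the unique one with the least key.
\end{lemma}
\begin{proof}
Clearly $\theta^*[\F(C)]$ is such a witness. Let $\sigma$ be another one, and let $\theta$ agree with $\sigma$ on $C$ and with $\theta^*$ elsewhere. The atoms of $Q_C$ have all their variables in $\F(C)$, where $\theta$ equals $\sigma$. The remaining atoms have no variable in $C$, so $\theta$ equals $\theta^*$ on them. Hence $\theta$ is an answer different from $\theta^*$, and it is therefore larger.

The total costs of $\theta$ and $\theta^*$ differ only in the terms for $Q_C$, and the two assignments differ only on $C$. So they compare exactly as $\key_C(\sigma)$ and $\key_C(\theta^*[\F(C)])$ do.
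\end{proof}

The same answer $\theta^*$ satisfies the lemma for all sets $C$ at once, however these sets overlap. This is why the components in a plan do not have to be arranged in a tree. The algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\textsc{ExtendViews}. \emph{Input:} $Q$, $\V$, a database, and a complete plan.
\begin{enumerate}
\item For each view $h$, let $R_h:=\rel(h)$.
\item For each step $(h,C,g)$ of the plan, in order:
\begin{enumerate}
\item let $P$ be the set of $C$-witnesses in the projection of $R_g$ onto $\F(C)$;
\item group $P$ by the values on $\partial C$, and keep only the witness of least key in each group;
\item replace $R_h$ by the natural join $R_h\bowtie P$.
\end{enumerate}
\item Take $h$ with $K(h)=N$. Return the least tuple of $R_h$ that is an answer, or ``no answer'' if there is no such tuple.
\end{enumerate}}}
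\caption{Evaluating a query along a plan.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:evaluate}
Given a complete plan and a legal database, \textsc{ExtendViews} returns the least answer of $Q$, or correctly reports that there is no answer. It runs in time $O(mn\,\|Q\|\,r\log r)$, and $|R_h|\le|\rel(h)|$ holds for every view $h$ at all times.
\end{theorem}
\begin{proof}
We show that the following hold for every view $h$ after every prefix of the plan:
\begin{itemize}
\item[(i)] $R_h$ is a set of at most $|\rel(h)|$ assignments to $K(h)$;
\item[(ii)] if $Q$ has an answer, then $\theta^*[K(h)]\in R_h$.
\end{itemize}
Initially, (i) is trivial and (ii) follows from legality.

Consider a step $(h,C,g)$. The projection in line~2(a) is defined because $\F(C)\subseteq K(g)$. Since $C\cap K(h)=\emptyset$ and $\partial C\subseteq h\subseteq K(h)$, the columns common to $R_h$ and $P$ are exactly those of $\partial C$. After line~2(b), no two tuples of $P$ agree on $\partial C$. So each tuple of $R_h$ has at most one extension in the join, which proves (i).

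For (ii), the invariant for $g$ shows that $P$ contains $\theta^*[\F(C)]$ after line~2(a). Every member of its group is a $C$-witness that agrees with $\theta^*$ on $\partial C$. By Lemma~\ref{lem:exchange}, the tuple $\theta^*[\F(C)]$ is the one kept in line~2(b). It joins with $\theta^*[K(h)]$ to give $\theta^*[K(h)\cup C]$.

Line~3 returns only genuine answers. By (ii), it finds $\theta^*$ whenever an answer exists.

For the running time, sort the relations of the atoms once. Testing a tuple against the atoms and summing its costs then takes time $O(\|Q\|\log r)$. By (i), each table has at most $r$ tuples of length at most $n$, so projecting, grouping and joining take time $O(nr\log r)$ by sorting. Hence each of the at most $mn$ steps takes time $O(\|Q\|\,r\log r)$, as does line~3. Line~1 takes time $O(mnr)$.
\end{proof}

Theorems~\ref{thm:recognize} and~\ref{thm:evaluate} supply the two properties required of an island.

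\begin{corollary}\label{cor:island}
$\Cj$ is an island of tractability.
\end{corollary}

One run guarantees only one answer, but the others can be recovered by further runs.

\begin{corollary}\label{cor:enum}
Let $(Q,\V)\in\Cj$, and let $O_1,\dots,O_s$ be any $s\ge1$ output variables. On a legal database, the distinct restrictions of the answers to these variables can be listed in lexicographic order, with a delay of at most $s$ runs of \textsc{ExtendViews}.
\end{corollary}
\begin{proof}
Use zero costs and a variable order that begins with $O_1,\dots,O_s$. The least answer gives the first output. Suppose that $(u_1,\dots,u_s)$ has just been listed. For $i=s,s-1,\dots,1$ in turn, impose the conditions
\[
O_1=u_1,\ \dots,\ O_{i-1}=u_{i-1},\ O_i>u_i
\]
by deleting tuples from a fresh copy of $\rel(a)$ for each atom $a$, and run the algorithm. The hypergraphs are unchanged, so the same plan applies. The set of answers can only shrink, so the database remains legal. The first successful run gives the next output. If all runs fail, the list is complete.
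\end{proof}

\subsection{Jump Strategies vs Tree Projections}

\begin{theorem}\label{thm:contain}
$\C_{tp}\subsetneq\Cj$. In particular, $\C_{gtp}\subsetneq\Cj$.
\end{theorem}
\begin{proof}
Let $\langle T,\chi\rangle$ be a rooted tree decomposition of $\HG_Q$ whose bags are contained in views, and fix a maximal plan. Let $W_p$ be the union of the bags in the subtree rooted at $p$. We show, from the leaves upwards, that $W_p$ is reached.

The bag $\chi(p)$ is reached. For a child $q$ of $p$, put $D_q=W_q\setminus\chi(p)$. The nodes of $D_q$ occur only in the subtree rooted at $q$. Hence $\F(D_q)\subseteq W_q$, which is reached by induction, and $\partial D_q\subseteq W_q\setminus D_q\subseteq\chi(p)$. Applying Lemma~\ref{lem:closure} once for each child shows that $W_p=\chi(p)\cup\bigcup_qD_q$ is reached. At the root, this set is $N$.

The inclusion is proper by Examples~\ref{ex:notp} and~\ref{ex:game}.
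\end{proof}

Joining a constant number of views takes polynomial time, and it gives the pair $(Q_0,\V_0)$ a tree projection. The next theorem shows that this remedy fails on $\Cj$ as a whole.

\begin{theorem}\label{thm:gap}
For every $d\ge1$, there is a pair $(Q,\V)\in\Cj$, with binary query atoms and with $2^{O(d)}$ variables and views, that has the following property. Every tree decomposition of $\HG_Q$ has a bag containing $d$ variables of which no view contains more than three.

Consequently, every fractional cover of that bag by views has weight at least $d/3$, and $(\HG_Q,\HG_\V^{\,c})$ has no tree projection for $c<d/3$.
\end{theorem}
\begin{proof}
Let $L=3d\cdot6^d$. Take variables $X_1,\dots,X_L$. For all $1\le a<b\le L$, connect $X_a$ to $X_b$ by a path
\[
P_{ab}:\qquad X_a,\ Y_{ab}^{b},\ Y_{ab}^{b-1},\ \dots,\ Y_{ab}^{a},\ X_b
\]
whose interior variables are new. Note that the superscripts decrease along the path. The query has one atom, with its own relation symbol, for each edge of each path.

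Give $X_a$ the \emph{color} $a$ and $Y_{ab}^s$ the color $s$, and let $V_s$ be the set of variables of color $s$. The views are the unions of at most three sets $V_s$. There are at most $L^3$ variables and at most $L^3$ views. It suffices to show that the Marshal wins, and that every tree decomposition has a bag with at least $d$ colors.

\medskip\noindent\emph{The Marshal wins.}
Fix a maximal plan. Any three variables lie in a view, and so form a reached set.

Write a path $P_{ab}$ as $v_0,\dots,v_\ell$. The set $\{v_0,v_1,v_2\}$ is reached. If $\{v_0,\dots,v_j\}$ is reached and $2\le j<\ell$, apply Lemma~\ref{lem:closure} with $D=\{v_1,\dots,v_{j-1}\}$ and $X=\{v_0,v_j,v_{j+1}\}$. It shows that $\{v_0,\dots,v_{j+1}\}$ is reached. So the whole path is reached, and with it the frontier of every set of its interior variables.

Put $V_{L+1}=\emptyset$. For $1\le t\le L+1$, define
\[
\Lambda_t=\{X_a\mid a<t\}\ \cup\ \{Y_{ab}^s\mid b<t\}\ \cup\ \{Y_{ab}^s\mid a<t<s\}.
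\]
A path $P_{ab}$ is contained in $\Lambda_t$ if $b<t$, and is disjoint from $\Lambda_t$ if $a\ge t$. If $a<t\le b$, its part in $\Lambda_t$ is the segment preceding $Y_{ab}^t$. Hence $\partial\Lambda_t\subseteq V_t$.

We show by induction that $\F(\Lambda_t)$ is reached. This is trivial for $\Lambda_1=\emptyset$. Assume it for some $t\le L$. Start from the view $V_t\cup V_{t+1}$, and use Lemma~\ref{lem:closure} to add, one at a time, the sets
\[
\Lambda_t,\qquad \{Y_{at}^s\mid a\le s<t\}\ \text{ for each }a<t,\qquad \{Y_{tb}^s\mid t<s\le b\}\ \text{ for each }b>t.
\]
Each of them has a reached frontier and a border contained in $V_t$. The resulting reached set contains $\Lambda_{t+1}\cup V_{t+1}$, and hence $\F(\Lambda_{t+1})$. In the end, $\Lambda_{L+1}=N$ is reached.

\medskip\noindent\emph{Some bag has $d$ colors.}
Suppose that every bag of a tree decomposition $\langle T,\chi\rangle$ has fewer than $d$ colors. By attaching leaves and duplicating bags, we may assume that $T$ has maximum degree at most three and has distinct leaves $\ell_1,\dots,\ell_L$ with $X_a\in\chi(\ell_a)$. Recall that, for any set of at least two leaves of such a tree, some edge has at least a third of them on each side. For a non-empty set $S$ of indices, let $\spn(S)=[\min S,\max S]$.

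\medskip\noindent\emph{Claim.} For every $S\subseteq\{1,\dots,L\}$ with $|S|\ge2$, there are a subset $S'\subseteq S$ with $|S'|\ge|S|/6$, a vertex $p$ of $T$, and an interval $J\subseteq\spn(S)\setminus\spn(S')$ with the following property. For each $a\in S'$, every bag on the path from $\ell_a$ to $p$ contains $X_a$ or a variable with color in $J$.

\medskip
To prove the claim, take an edge of $T$ that splits $S$, through its leaves, into two parts of size at least $|S|/3$. Let $\mu$ be the least integer such that one part has at least half of its elements in $[1,\mu]$. Let $S^-$ consist of these elements, and let $S^+$ consist of the elements of the other part that exceed $\mu$. Then $\mu\in S^-$, and by the minimality of $\mu$ the set $S^+$ contains more than half of the other part. So both sets have size at least $|S|/6$. Let $p^-$ and $p^+$ be the endpoints of the edge on the sides of $S^-$ and $S^+$, respectively.

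Call $a\in S^-$ \emph{good} if every bag on the path from $\ell_a$ to $p^-$ contains $X_a$ or a variable with color in $J^-=[\mu+1,\max S]$. Call $b\in S^+$ \emph{good} if every bag on the path from $\ell_b$ to $p^+$ contains $X_b$ or a variable with color in $J^+=[\min S,\mu]$.

Let $a\in S^-$ and $b\in S^+$. Since $a\le\mu<b$, the variables $Y_{ab}^{\mu+1}$ and $Y_{ab}^{\mu}$ exist and are adjacent, so they lie in a common bag $\chi(q)$. Suppose that $q$ is on the side of $p^+$. The connected set $\{X_a,Y_{ab}^b,\dots,Y_{ab}^{\mu+1}\}$ meets every bag on the path from $\ell_a$ to $q$. This path passes through $p^-$, so $a$ is good. If $q$ is on the side of $p^-$, the same argument with $\{Y_{ab}^{\mu},\dots,Y_{ab}^a,X_b\}$ shows that $b$ is good.

Thus all of $S^-$ is good or all of $S^+$ is good. One of $(S^-,p^-,J^-)$ and $(S^+,p^+,J^+)$ therefore satisfies the claim.

\medskip
Starting from $S_0=\{1,\dots,L\}$, apply the claim $d$ times. We obtain sets $S_0\supseteq S_1\supseteq\dots\supseteq S_d$ with $|S_d|\ge3d$, vertices $p_1,\dots,p_d$, and intervals $J_i\subseteq\spn(S_{i-1})\setminus\spn(S_i)$. These intervals are pairwise disjoint.

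Choose an edge of $T$ with at least $d$ leaves of $S_d$ on each side, and let $x$ be one of its endpoints. The bag $\chi(x)$ contains fewer than $d$ of the variables $X_a$. So there are $a,a'\in S_d$, on opposite sides of the edge, with $X_a,X_{a'}\notin\chi(x)$. The vertex $x$ lies on the path from $\ell_a$ to $\ell_{a'}$. For each $i$, it therefore lies on the path from $\ell_a$ to $p_i$ or on the path from $\ell_{a'}$ to $p_i$. As $a,a'\in S_i$, the claim shows that $\chi(x)$ has a color in $J_i$. Hence $\chi(x)$ has at least $d$ colors, a contradiction.
\end{proof}

\section{Applications}\label{sec:apps}

Suppose that a decomposition method generates and materializes its views in polynomial time. By the previous section, playing the jump game on these views gives an island containing every query that the method can decompose. This holds even if finding the decompositions is NP-hard. We work out the case of generalized hypertree decompositions.

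\subsection{Jump Width}

\begin{definition}
The \emph{jump width} $\jw(Q)$ is the least $k$ such that the Marshal wins the jump game on $(\HG_Q,\HG_Q^k)$.
\end{definition}

\begin{theorem}\label{thm:width}
Let $k\ge1$ be fixed. In time $O(\|Q\|^{2k+2})$, one can decide whether $\jw(Q)\le k$ and, if so, compute a complete plan. With this plan, $Q$ can be evaluated, and an answer of minimum additive cost can be found, in time $O(\|Q\|^{k+2}\,r^k\log r)$ on every database.
\end{theorem}
\begin{proof}
Take as views the joins of at most $k$ atoms. There are at most $\|Q\|^k$ of them. Each has at most $r^k$ tuples and can be computed in time $O(\|Q\|r^k)$. Every answer satisfies these joins, so the extended database is legal. Now apply Theorems~\ref{thm:recognize} and~\ref{thm:evaluate}.
\end{proof}

In contrast, deciding $\ghw(Q)\le k$ is NP-complete already for $k=2$~\cite{GLPR21}.

\subsection{Comparison with Hypertree Widths}

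\begin{fact}\label{fact:chain}
For every query $Q$,
\[
\jw(Q)\le\ghw(Q)\le\grhw(Q)\le\hw(Q)\le3\,\jw(Q)+1 .
\]
\end{fact}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:contain}, and the next two are from~\cite{GSgreedy}.

For the last one, recall that a \emph{hyperbramble} is a family of non-empty connected sets, any two of which intersect or are adjacent. Its \emph{order} is the least number of hyperedges whose union meets all its members. Adler, Gottlob and Grohe~\cite{AGG07} proved that $\hw\le3b+1$, where $b$ is the largest order of a hyperbramble. Given a hyperbramble of order greater than $k$, the Robber escapes on $(\HG_Q,\HG_Q^k)$ by always choosing a component that contains one of its members. Hence $b\le\jw(Q)$.
\end{proof}

Thus, for queries without further views, bounded jump width is the same as bounded hypertree width, and the gain lies in the exponent. We now show that this gain can be linear, even against optimal fractional decompositions. The construction uses a set of variables that is adjacent to everything and can be covered cheaply only in prescribed ways. This device goes back to examples of Adler~\cite{Adler04}.

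\begin{theorem}\label{thm:fhw}
For every $t\ge1$, there is a query $Q$ with $16t$ variables such that $\jw(Q)\le3t$ and $\fhw(Q)\ge4t$. In particular, $\grhw(Q)\ge\ghw(Q)\ge4t$.
\end{theorem}
\begin{proof}
Let $\mathcal W=\{ABC,ACE,BDE,BCD\}$ and $\mathcal B=\{ABE,ADE,CDE\}$. For each $w\in\mathcal W$ and $\tau\in\mathcal B$, fix a letter $f(w,\tau)\in w\setminus\tau$.

We use eight symbols: the five letters and the three members of $\mathcal B$. For each symbol $x$ and each $i\in\{1,\dots,t\}$, take a set $U_{x,i}$ of two new variables. Put
\[
U_x=\bigcup_{i=1}^tU_{x,i},\qquad Z=\bigcup_{\tau\in\mathcal B}U_\tau,\qquad
\widehat S=Z\cup\bigcup_{x\in S}U_x\quad\text{for a set $S$ of letters.}
\]
The query has one atom for each of the following hyperedges:
\begin{itemize}
\item for $w\in\mathcal W$, $x\in w$ and $1\le i\le t$, the set $e_{w,x,i}=U_{x,i}\cup\bigcup\{U_{\tau,i}\mid \tau\in\mathcal B,\ f(w,\tau)=x\}$;
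\item for consecutive letters $x,y$ of the cycle $ABCDE$, every two-element subset of $\widehat{xy}$.
\end{itemize}
The Gaifman graph arises from the cycle by replacing each letter $x$ with the clique $U_x$, joining consecutive cliques completely, and adding the clique $Z$ adjacent to everything.

For $w\in\mathcal W$, the set $\widehat w$ is the union of the $3t$ hyperedges $e_{w,x,i}$. So the plan of Example~\ref{ex:plan} becomes the complete plan
\[
(\widehat{ACE},U_B,\widehat{ABC}),\qquad(\widehat{BDE},U_A,\widehat{ACE}),\qquad(\widehat{BDE},U_C,\widehat{BCD})
\]
for $(\HG_Q,\HG_Q^{3t})$. Hence $\jw(Q)\le3t$.

Now take any tree decomposition. For a letter $x$, let $T_x$ be the subtree of vertices whose bags contain $Z\cup U_x$. For consecutive letters $x,y$, the set $\widehat{xy}$ is a clique, so $T_x$ meets $T_y$. The intersection graph of the five subtrees is therefore a chordal graph containing the cycle. By Example~\ref{ex:notp} and the Helly property, some bag contains $\widehat\tau$ for some $\tau\in\mathcal B$.

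This bag contains the $8t$ variables of $I=U_\tau\cup\bigcup_{x\in\tau}U_x$. If $x\in\tau$, then $x\ne f(w,\tau)$, and so $e_{w,x,i}\cap I=U_{x,i}$. If $x\notin\tau$, then $e_{w,x,i}\cap I\subseteq U_{\tau,i}$. Thus every hyperedge of either kind contains at most two variables of $I$. Every fractional cover of the bag therefore has weight at least $4t$.
\end{proof}

Jump width and fractional hypertree width are incomparable. There are classes with bounded $\fhw$ and unbounded $\hw$~\cite{GM14}, and by Fact~\ref{fact:chain} their jump width is unbounded too.

\section{From Theory to Practice}\label{sec:practice}

A plan depends only on the two hypergraphs, so it can be reused when the data change. Each step consists of a filter, a grouped minimum, and a join on a key, all of which are standard relational operations. The cardinality of every intermediate table is bounded in advance by that of a view. The price is that tuples grow wider. We have not tested the method experimentally.

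The proof of Theorem~\ref{thm:evaluate} uses legality only for the least answer. When a single answer is sought, the views may therefore be pruned by any rule that preserves that one. Even on a database that is not legal, every assignment returned is a genuine answer.

A plan does not replace a tree projection for every purpose. It gives no equivalent acyclic query, and we derive no counting algorithm from it.

\section{Related Literature}\label{sec:related}

Seymour and Thomas~\cite{ST93} introduced jump-searching for cops standing on the vertices of a graph. In that setting it requires as many cops as ordinary and monotone searching, and so characterizes treewidth. Marshals were introduced in~\cite{GLS03}, where monotone strategies are shown to characterize hypertree width. Adler~\cite{Adler04,Adler08} showed that non-monotone marshals are stronger, and that they can win when no decomposition exists. The Robber and Captain game characterizes tree projections exactly~\cite{GSgame}. In these works, as in~\cite{GSgreedy}, a strategy is of use for evaluation once it has been turned into a decomposition. The new point here is that the strategy itself can be executed on the data.

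The two tools we use for this are classical. Theorem~\ref{thm:recognize} is the usual computation of the winning region of a finite reachability game. Lemma~\ref{lem:exchange} is the optimal substructure principle of nonserial dynamic programming~\cite{BB72}, with consistent tie-breaking.

Local consistency evaluates a query under the \emph{promise} that a tree projection exists~\cite{GS84,CD05,GSlocal}. Greco and Scarcello~\cite{GSlocal} proved that, when the atoms are included among the views, it decides $Q$ on all legal databases exactly if some core of $Q$ has a tree projection. This condition is NP-hard to recognize. It takes advantage of repeated relation symbols, which our method does not. Conversely, the queries of Theorem~\ref{thm:gap} are their own cores, so local consistency fails on them even after joining fewer than $d/3$ views at a time. For optimization under the same promise, Gottlob, Greco and Scarcello~\cite{GGS18} give an algorithm that is fixed-parameter tractable in the size of the objective function. Their objectives are more general than our additive ones.

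Algorithms based on submodular width~\cite{Marx13,PANDA,Jaguar} split the data and use several tree decompositions. The cited bounds are not polynomial in the query size, whereas those of Theorem~\ref{thm:width} are, for fixed $k$. We do not claim to improve on their exponent for a fixed query.

\section{Conclusion and Future Work}\label{sec:conclusion}

The NP-hardness of tree projections does not force an island of tractability to leave out any instance that has one. The class $\Cj$ contains all of them, is recognizable in polynomial time, and supports evaluation, additive optimization and enumeration on legal databases. It also contains instances that are unboundedly far from having a tree projection.

We leave three questions. Can the answers be counted in polynomial time on all of $\Cj$? Can jump width be smaller than submodular width? And is there a pair outside $\Cj$, with no repeated relation symbols, that can be evaluated in quasi-linear time on all legal databases?

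\begin{thebibliography}{99}\small

\bibitem{Jaguar} M. Abo Khamis and H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.

\bibitem{PANDA} M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In \emph{Proc. PODS}, 2017.

\bibitem{Adler04} I. Adler. Marshals, monotone marshals, and hypertree-width. \emph{J. Graph Theory} 47(4), 2004.

\bibitem{Adler08} I. Adler. Tree-related widths of graphs and hypergraphs. \emph{SIAM J. Discrete Math.} 22(1), 2008.

\bibitem{AGG07} I. Adler, G. Gottlob, and M. Grohe. Hypertree width and related hypergraph invariants. \emph{European J. Combin.} 28(8), 2007.

\bibitem{BB72} U. Bertel\`e and F. Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem{CD05} H. Chen and V. Dalmau. Beyond hypertree width: Decomposition methods without decompositions. In \emph{Proc. CP}, 2005.

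\bibitem{GS84} N. Goodman and O. Shmueli. The tree projection theorem and relational query processing. \emph{J. Comput. Syst. Sci.} 28(1), 1984.

\bibitem{GGS18} G. Gottlob, G. Greco, and F. Scarcello. Tree projections and constraint optimization problems: Fixed-parameter tractability and parallel algorithms. \emph{J. Comput. Syst. Sci.} 94, 2018. arXiv:1711.05216.

\bibitem{GLPR21} G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon. Complexity analysis of generalized and fractional hypertree decompositions. \emph{J. ACM} 68(5), 2021.

\bibitem{GLS02} G. Gottlob, N. Leone, and F. Scarcello. Hypertree decompositions and tractable queries. \emph{J. Comput. Syst. Sci.} 64(3), 2002.

\bibitem{GLS03} G. Gottlob, N. Leone, and F. Scarcello. Robbers, marshals, and guards: Game theoretic and logical characterizations of hypertree width. \emph{J. Comput. Syst. Sci.} 66(4), 2003.

\bibitem{GMS09} G. Gottlob, Z. Mikl\'os, and T. Schwentick. Generalized hypertree decompositions: NP-hardness and tractable variants. \emph{J. ACM} 56(6), 2009.

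\bibitem{GSgame} G. Greco and F. Scarcello. Tree projections and structural decomposition methods: Minimality and game-theoretic characterization. \emph{Theoret. Comput. Sci.} 522, 2014. arXiv:1212.2314.

\bibitem{GSgreedy} G. Greco and F. Scarcello. Greedy strategies and larger islands of tractability for conjunctive queries and constraint satisfaction problems. \emph{Inform. and Comput.} 252, 2017. arXiv:1603.09617.

\bibitem{GSlocal} G. Greco and F. Scarcello. The power of local consistency in conjunctive queries and constraint satisfaction problems. \emph{SIAM J. Comput.} 46(3), 2017.

\bibitem{GM14} M. Grohe and D. Marx. Constraint solving via fractional edge covers. \emph{ACM Trans. Algorithms} 11(1), 2014.

\bibitem{Soft} M. Lanzinger, C. Okulmus, R. Pichler, A. Selzer, and G. Gottlob. Soft and constrained hypertree width. arXiv:2412.11669, 2024.

\bibitem{Marx13} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM} 60(6), 2013.

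\bibitem{ST93} P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B} 58(1), 1993.

\bibitem{Yan81} M. Yannakakis. Algorithms for acyclic database schemes. In \emph{Proc. VLDB}, 1981.

\end{thebibliography}

\end{document}
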